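# Learning to Influence Communities Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization when the only data are random seed sets and the sizes of the cascades they caused. Balkanski, Immorlica, and Singer obtained a constant factor approximation in the stochastic block model. They assume that no community is near its phase transition and that each community is free of seeds with constant probability.

We give a fully polynomial approximation scheme in the same model. It allows all community sizes and densities, and only requires that each node escape the cascade with inverse polynomial probability. Without even this requirement, we determine the best approximation ratio up to a constant factor. In particular, with budget $k$ and $n$ nodes, seed sets of size $k\log n$ are the threshold between ratio $1-\epsilon$ and no constant ratio. We also prove a guarantee for arbitrary undirected networks, which gives a constant factor with subcritical inter-community edges when seed sets have expected size $O(k)$.

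## 1 Introduction

Influence maximization asks for $k$ individuals whose adoption of a product causes the largest expected cascade. When the network is known, Kempe, Kleinberg, and Tardos [KKT03] obtain ratio $1-1/e-\epsilon$ by submodular maximization. When it is seen only through samples, the problem is much harder. Even for coverage functions, polynomially many sampled values do not give a constant approximation [BRS17].

Balkanski, Immorlica, and Singer [BIS17] showed that community structure removes this obstacle. They analyze networks made of disjoint communities, where an edge of community $C$ transmits influence with probability $p_C$. Their main theorem gives an unspecified constant approximation, by an algorithm called COPS, under two assumptions with a constant $\epsilon_0>0$:

- Every community is *tight*, $p_C\ge(1+\epsilon_0)/|C|$, or *loose*, $p_C\le(1-\epsilon_0)/|C|$.
- Seed sets are *non-ubiquitous*: each community contains no seed with probability at least $\epsilon_0$.

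Their ratio improves to $1-o(1)$ when the largest communities are connected with high probability and are rarely seeded.

**Learning from cascade sizes.** Later positive results use more informative samples. Chen, Sun, Zhang, and Zhang optimize coverage functions when each sample lists the covered elements [CSZZ20]. They also handle arbitrary networks when each sample lists the nodes activated at every step [CSZZ21]. For samples that report only a size, we know of no published improvement of [BIS17]. Can sizes alone lead to an optimal seed set, and are the two assumptions needed?

**Main result.** In the model of [BIS17], we find a set of value at least $\mathrm{OPT}-\epsilon$ with samples and time polynomial in $n$ and $1/\epsilon$ (Theorem 8). The first assumption is removed. The second is weakened to the condition that each node remains uninfluenced with probability $1/\mathrm{poly}(n)$. This condition is automatic in communities with $p_C\le\min\{1/2,O(\log n)/|C|\}$, even if half of their nodes are seeds.

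We then drop the condition. Suppose that seed probabilities are at most $1/2$ and that the number $m$ of samples exceeds a fixed polynomial. We obtain ratio
$$\Omega\Big(\min\Big\{1,\sqrt{k\log m\,/\,\mathbb E|S|}\Big\}\Big),$$
where $S$ is a sampled seed set, and this is optimal when seed probabilities are equal (Theorems 9 and 10). If $\mathbb E|S|=O(k\log n)$, polynomially many samples give ratio $1-\epsilon$ for every constant $\epsilon$.

Like the theorem of [BIS17], these results assume that no edges join different communities and that the graph is redrawn for each sample. Section 5 relaxes both assumptions, at the price of a constant factor. Our polynomials have large degree, which we have not optimized.

### 1.1 Technical overview

COPS uses first and second order marginal contributions to discard redundant nodes. We use the same statistics to reconstruct the influence function. Summed over a community, they give two moments of the sizes of its seed-free components. These moments need not be monotone in $p_C$, because larger components are more likely to contain a seed.

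The main step is a single crossing property of Erdős–Rényi graphs. When $p$ increases, components below some size become less likely and all larger ones become more likely. It follows that the two moments together determine the influence function, stably and for arbitrary seed probabilities. The argument is not asymptotic, so critical communities need no separate treatment.

The only communities that cannot be learned in this way are almost always connected and almost always seeded. We bound their number and cover them with random nodes.

**Influence process.** There is a set $V$ of $n\ge2$ nodes and a budget $1\le k\le n$. In the undirected independent cascade model, each pair $ab$ is an edge of the *live graph* $G$ independently with probability $q_{ab}$. Let $\mathrm{cc}(T)$ be the set of nodes connected to $T$ in $G$, including $T$. We write
$$f(T)=\mathbb E|\mathrm{cc}(T)|,\qquad \mathrm{OPT}=\max_{|T|\le k}f(T).$$

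**The block model.** The nodes are partitioned into communities. We have $q_{ab}=p_C\in[0,1]$ inside community $C$ and $q_{ab}=0$ across communities. In [BIS17], $p_C$ is the probability that an edge exists times the probability that it transmits. The partition, the number of communities, and the $p_C$ are unknown.

**The learning to influence model.** A seed set $S\sim\mathcal D$ contains each node $a$ independently with probability $s_a\in[\xi,1-\xi]$. The algorithm knows $\xi>0$ but not the $s_a$. The bounded product distributions of [BIS17] are those with $\xi\ge1/\mathrm{poly}(n)$, which we assume in informal statements. The input is $m$ independent samples $(S,|\mathrm{cc}(S)|)$, each with a fresh live graph.

## 2 The Algorithm

Our algorithm, COFS (COmmunity Fitting from Samples), groups nodes by their overlaps, fits one edge probability to each group, and optimizes the fitted model exactly.

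### 2.1 Computing overlaps from samples

**Definition 1.** The *overlap* of two nodes $a,b$, possibly equal, is
$$M(a,b)=\mathbb E\big[\,|\mathrm{cc}(a)|\cdot\mathbf 1\{b\in \mathrm{cc}(a),\ a\notin\mathrm{cc}(S)\}\big].$$

Let $F(B)=\mathbb E f(S\cup B)$. Counting the nodes gained by adding $a$ and $b$ to $S$ gives
$$M(a,b)=F(\{a\})+F(\{b\})-F(\{a,b\})-F(\emptyset).\tag{1}$$
In terms of the marginal contributions $v(a)$ and $v_b(a)$ of [BIS17], we have $M(a,a)=(1-s_a)v(a)$, and $M(a,b)=(1-s_a)(v(a)-v_b(a))$ for $a\ne b$.

We estimate $F(B)$ by the average size among samples with $B\subseteq S$, and define $\tilde M$ from these estimates by (1). Let $\tilde s_a$ be the fraction of seed sets that contain $a$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\eta,\delta\in(0,1)$. On any network, $O(n^2\xi^{-2}\eta^{-2}\log(n/\delta))$ samples ensure, with probability at least $1-\delta$, that $|\tilde M(a,b)-M(a,b)|\le\eta$ and $|\tilde s_a-s_a|\le\eta$ for all $a,b$.*

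### 2.2 Two moments of a community

Consider an Erdős–Rényi graph with edge probability $p$ on a set $B$ of $N$ nodes. Let $c_j(p)$ be the probability that such a graph on $j$ nodes is connected. A given $j$-subset of $B$ is a component with probability
$$h_j(p)=c_j(p)(1-p)^{j(N-j)}.$$
Hence the expected influence of any $i$ nodes of $B$ is
$$g_{N,p}(i)=\sum_{j=1}^N j\left[\binom Nj-\binom{N-i}j\right]h_j(p).$$

Let $\Phi^B_r(p,s)$ be the expected sum of $|K|^r$ over the components $K$ that contain no seed. Then
$$\Phi^B_r(p,s)=\sum_{j=1}^N j^r\pi_jh_j(p),\qquad \pi_j=\sum_{K\subseteq B,\ |K|=j}\ \prod_{a\in K}(1-s_a).\tag{2}$$
For a community $C$, Definition 1 gives
$$\sum_{a\in C}M(a,a)=\Phi_2^C(p_C,s),\qquad \sum_{a,b\in C}M(a,b)=\Phi_3^C(p_C,s).\tag{3}$$

### 2.3 Description of COFS

The algorithm takes a precision $\beta\in(0,1/2]$ and a *reserve* $t\in\{0,\dots,k\}$. Set
$$\zeta=\big\lceil 5n^{10}/(\xi\beta)\big\rceil^{-1},\qquad \eta=\xi^2\zeta^3.$$

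> **Algorithm 1: COFS.**
>
> 1. Join distinct nodes $a,b$ if $\tilde M(a,b)>\eta$. Call the resulting connected components *groups*.
> 2. Let $Z$ be the union of the groups that contain a node $a$ with $\tilde M(a,a)\le2n^4\zeta$. If $Z=\emptyset$, reset $t$ to $0$.
> 3. For each group $B$ outside $Z$, choose $\tilde p_B\in\{0,\zeta,2\zeta,\dots,1\}$ to minimize the residual
> $$\max\Big\{\Big|\Phi_2^B(\tilde p_B,\tilde s)-\sum_{a\in B}\tilde M(a,a)\Big|,\ \Big|\Phi_3^B(\tilde p_B,\tilde s)-\sum_{a,b\in B}\tilde M(a,b)\Big|\Big\}.$$
> 4. Maximize $\tilde f(T)=\sum_B g_{|B|,\tilde p_B}(|T\cap B|)$ over $T\subseteq V\setminus Z$ with $|T|\le k-t$.
> 5. Add $t$ independent uniform nodes of $Z$. Pad the result arbitrarily to a set $A$ of $k$ nodes and return it.

By Lemma 2, accuracy $\eta$ is reached with $O(n^{62}\xi^{-12}\beta^{-6}\log(n/\delta))$ samples. Every step takes polynomial time (Appendix B). The idea of reserving random seeds for elements that the samples nearly always cover comes from [CSZZ20].

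## 3 An Approximation Scheme for the Stochastic Block Model

**Overview of analysis.** Lemmas 3–5 show that the two moments determine the influence function of one community. Lemma 6 shows that the groups agree with the communities wherever this matters. Lemma 7 combines these facts.

We use the continuous FKG inequality [KR80]. If a density $\varphi$ on $\mathbb R^d$ satisfies $\varphi(x\vee x')\varphi(x\wedge x')\ge\varphi(x)\varphi(x')$, then any two square-integrable, coordinatewise nondecreasing functions have nonnegative covariance under $\varphi$.

**Lemma 3 (single crossing).** *Let $N\ge2$ and $0<p<p'<1$. There is $j_0\in\{0,\dots,N-1\}$ such that $h_j(p')\le h_j(p)$ for $j\le j_0$ and $h_j(p')\ge h_j(p)$ for $j>j_0$.*

*Proof.* Write $p=1-e^{-w}$. We first express $c_j$ with exponential clocks, as in Sellke's construction of epidemics [Sel83].

Explore a graph on $j$ nodes from a root. In round $i$, reveal the edges from the $i$th discovered node to the undiscovered nodes. Equivalently, give each of the $j-1$ other nodes an independent exponential clock of rate $w$, and discover it in round $i$ if its clock lies in $(i-1,i]$. The graph is connected exactly when at least $i$ clocks are at most $i$, for every $i\le j-1$. Sorting the clocks gives
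$$c_j=(j-1)!\,w^{j-1}\int_{P_j}e^{-w\sum_i x_i}\,dx,\qquad P_j=\{0\le x_1\le\dots\le x_{j-1}:\ x_i\le i\text{ for all }i\}.$$
Let $\nu_j$ be the distribution on $P_j$ with density proportional to the integrand. Let $\sigma_j\ge0$ be the mean of $\sum_i x_i$ under $\nu_j$, with $\sigma_1=0$. Differentiating,
$$\psi_j(w):=\frac1j\,\frac{d\ln h_j}{dw}=\frac{j-1}{jw}-\frac{\sigma_j}j-(N-j).$$

We claim that
$$\sigma_{j+1}\le\sigma_j+j.\tag{4}$$
For $j=1$ this holds because $x_1\le1$. Let $j\ge2$ and $x\sim\nu_{j+1}$. The set $P_{j+1}$ is closed under $\vee$ and $\wedge$, so the FKG inequality applies. Therefore conditioning on $x_2\ge1$ does not decrease the mean of $\sum_i x_i$. Under this conditioning the constraint $x_1\le x_2$ is redundant, so $(x_2-1,\dots,x_j-1)$ has distribution $\nu_j$. The conditional mean is thus at most $1+\sigma_j+(j-1)$, which proves (4).

By (4), $\frac{\sigma_{j+1}}{j+1}-\frac{\sigma_j}j\le\frac j{j+1}<1$. Since $(j-1)/j$ increases with $j$, we get $\psi_{j+1}(w)>\psi_j(w)$ for all $w>0$. Integrating over $w$ shows that $\frac1j\ln\big(h_j(p')/h_j(p)\big)$ increases with $j$. It is nonnegative at $j=N$, because connectivity is an increasing event. ∎

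The influence function is Lipschitz in the probability $y(p)=h_1(p)=(1-p)^{N-1}$ that a given node is isolated.

**Lemma 4.** *Let $N\ge2$. The graph is disconnected with probability at most $N^3y(p)$. Moreover, for all $i$ and all $p,p'\in[0,1]$,*
$$|g_{N,p}(i)-g_{N,p'}(i)|\le\tfrac12N^5\,|y(p)-y(p')|.$$

*Proof.* For the first claim we may assume $y\le N^{-3}$. We have $j(N-j)=(N-1)+(j-1)(N-j-1)$, and $N-j-1\ge(N-1)/3$ when $2\le j\le N/2$. A union bound over cuts bounds the probability of being disconnected by
$$\sum_{1\le j\le N/2}\binom Nj(1-p)^{j(N-j)}\le\sum_{j\ge1}\frac{N^j}{j!}\,y^{1+(j-1)/3}\le 2Ny\le N^3y.$$

For the second claim, let $X(G)$ be the number of nodes influenced by a fixed set of $i$ nodes. Adding an edge increases $X$ by at most $N$, and has no effect if $G$ is connected. Differentiating one edge at a time,
$$0\le(1-p)\frac{d}{dp}g_{N,p}(i)=\sum_{\{a,b\}}\mathbb E[X(G+ab)-X(G)]\le\binom N2N^4y.$$
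Since $(1-p)\,dy/dp=-(N-1)y$, integration gives the claim. ∎

We now apply the classical sign change argument of total positivity [Kar68].

**Lemma 5.** *Suppose that $|\Phi_r^B(p,s)-\Phi_r^B(p',s)|\le\Delta$ for $r=2,3$. Then, for all $i$,*
$$|g_{N,p}(i)-g_{N,p'}(i)|\le \frac{3N^5\Delta}{2\xi}.$$

*Proof.* The case $N=1$ is trivial. Let $N\ge2$ and first assume $0<p<p'<1$. Put $D_j=\pi_j(h_j(p')-h_j(p))$. By Lemma 3, every product $(j-j_0-\frac12)D_j$ is nonnegative. Keeping only the term $j=1$ on one side and using (2) on the other,
$$\tfrac12|D_1|\le\sum_{j=1}^N j^2\big(j-j_0-\tfrac12\big)D_j\le\big(N+\tfrac12\big)\max_{r\in\{2,3\}}|\Phi^B_r(p,s)-\Phi^B_r(p',s)|.$$
The inequality between the outer terms extends to all $p,p'\in[0,1]$ by symmetry and continuity. Since $\pi_1\ge N\xi$, it gives $|y(p)-y(p')|\le3\Delta/\xi$. Apply Lemma 4. ∎

In the next two lemmas, we assume that the estimates have the accuracy $\eta$ of Lemma 2.

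**Lemma 6.** *Every group lies in one community, and $Z$ is a union of communities. Every community $C$ outside $Z$ is a group or has $p_C\le\zeta$. Every community $C\subseteq Z$ satisfies*
$$\Pr[S\cap C=\emptyset]+\Pr[G[C]\text{ is disconnected}]\le\beta/n.\tag{5}$$

*Proof.* Nodes in different communities have overlap $0$, so they are never joined.

Fix a community $C$ and write $N=|C|$, $p=p_C$ and $y=y(p)$. A node $u\in C$ is uninfluenced if it is isolated and not a seed, or if $C$ has no seed. Hence
$$M(u,u)\ge\max\{\xi y,\ \Pr[S\cap C=\emptyset]\}.\tag{6}$$

Suppose that $C$ is not a group. Then some distinct $a,b\in C$ have $M(a,b)\le2\eta$. The event that $\{a,b\}$ is a seed-free component gives
$$M(a,b)\ge2\xi^2p(1-p)^{2(N-2)}\ge2\xi^2py^2.$$
So $py^2\le\zeta^3$, and one of two cases holds.

- If $p\le\zeta$, then $y\ge1-n\zeta\ge1/2$. By (6), every $u\in C$ has $\tilde M(u,u)\ge\xi/2-\eta>2n^4\zeta$. Thus $C\cap Z=\emptyset$.
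- If $y\le\zeta$, then $G[C]$ is disconnected with probability at most $n^3\zeta$. When it is connected, the random variables defining $M(u,u)$ and $M(a,b)$ coincide. So every $u\in C$ has $\tilde M(u,u)\le3\eta+n^4\zeta\le2n^4\zeta$. Thus $C\subseteq Z$.

This proves all claims except (5). A community $C\subseteq Z$ contains a node $u$ with $M(u,u)\le3n^4\zeta$. By (6) and Lemma 4, the left side of (5) is at most $3n^4\zeta+3n^7\zeta/\xi\le\beta/n$. ∎

**Lemma 7.** *For every $T\subseteq V\setminus Z$, we have $|\tilde f(T)-f(T)|\le\beta$.*

*Proof.* Set $p_C$ to $0$ in each community outside $Z$ that is not a group. Let $f^\circ$ and $M^\circ$ refer to the resulting network. In it, every group $B$ outside $Z$ can be regarded as a community, with some parameter $p_B^\circ$.

By Lemma 6, the two live graphs can be coupled to differ with probability at most $n^2\zeta/2$. Thus $|f-f^\circ|$ and $|M-M^\circ|$ are at most $n^3\zeta/2$, and $|\tilde M-M^\circ|\le n^3\zeta$. By (3), the two empirical sums in step 3 are within $n^5\zeta$ of $\Phi_2^B(p_B^\circ,s)$ and $\Phi_3^B(p_B^\circ,s)$.

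For $r\in\{2,3\}$, $\Phi^B_r$ is the mean of a variable in $[0,n^3]$. By coupling, replacing $s$ with $\tilde s$ changes it by at most $n^4\eta$. Likewise, moving $p$ by at most $\zeta$ changes it by at most $n^5\zeta/2$. The grid point nearest $p_B^\circ$ therefore has residual at most $\frac32n^5\zeta+n^4\eta$, and so does $\tilde p_B$. It follows that
$$|\Phi^B_r(\tilde p_B,s)-\Phi^B_r(p^\circ_B,s)|\le\tfrac52n^5\zeta+2n^4\eta\le3n^5\zeta.$$
Applying Lemma 5 to each group,
$$|\tilde f(T)-f(T)|\le\sum_B\frac{9|B|^5n^5\zeta}{2\xi}+\frac{n^3\zeta}2\le\frac{5n^{10}\zeta}\xi\le\beta.\qquad∎$$

**Theorem 8.** *Consider the block model with arbitrary community sizes and arbitrary $p_C\in[0,1]$. Suppose that $\Pr[a\notin\mathrm{cc}(S)]\ge\gamma>0$ for every node $a$. For $\epsilon,\delta\in(0,1)$, COFS with $\beta=\min\{\gamma,\epsilon\}/2$ and $t=0$ uses $\mathrm{poly}(n,1/\xi,1/\gamma,1/\epsilon,\log(1/\delta))$ samples and time. With probability at least $1-\delta$, its output satisfies*
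$$f(A)\ge\mathrm{OPT}-\epsilon\ge(1-\epsilon)\,\mathrm{OPT}.$$

*Proof.* Assume that the estimates are accurate. By (5), a node of $Z$ would be uninfluenced with probability at most $\beta/n<\gamma$. So $Z=\emptyset$, and step 4 maximizes $\tilde f$ over all feasible sets. Lemma 7 gives $f(A)\ge\mathrm{OPT}-2\beta$. Finally, $\mathrm{OPT}\ge1$. ∎

For $a\in C$ we have
$$\Pr[a\notin\mathrm{cc}(S)]\ge\max\{\Pr[S\cap C=\emptyset],\ \xi(1-p_C)^{|C|-1}\}.$$
The first term shows that Theorem 8 covers every instance of the main theorem of [BIS17]. The second is at least $\xi n^{-2c}$ whenever $p_C\le\min\{1/2,\,c\ln n/|C|\}$. Such communities therefore need no non-ubiquity assumption.

## 4 Tight Bounds for General Seed Distributions

We now allow nodes that are almost always influenced. The relevant parameter is
$$\Lambda=\ln\frac1{\Pr[S=\emptyset]}=\sum_a\ln\frac1{1-s_a}.$$
If all $s_a\le1/2$, then $\mathbb E|S|\le\Lambda\le2\,\mathbb E|S|$.

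The algorithm uses an upper bound $\bar\Lambda\ge\Lambda$, which can be computed from the samples. Indeed, accurate estimates satisfy $(1-s_a)^2\le1-\tilde s_a-\eta\le1-s_a$, so $-\sum_a\ln(1-\tilde s_a-\eta)$ lies in $[\Lambda,2\Lambda]$.

**Theorem 9.** *Consider any block model, and let $\lambda=\bar\Lambda/(k\ln(1/\beta))$. With a reserve chosen from $\lambda$ and $k$, possibly at random, COFS uses $\mathrm{poly}(n,1/\xi,1/\beta,\log(1/\delta))$ samples and time. With probability at least $1-\delta$ over the samples,*
$$\mathbb E f(A)\ge(1-3\beta)\max\Big\{1-2\sqrt\lambda,\ \frac1{\sqrt{8(1+\lambda)}}\Big\}\,\mathrm{OPT}.$$

*Proof.* Assume that the estimates are accurate, and let $\alpha$ denote the maximum. Since $f(A)\ge1$, it suffices to prove $\mathbb Ef(A)\ge\alpha\,\mathrm{OPT}-3\beta$. If $Z=\emptyset$, this follows from Lemma 7.

Otherwise $Z$ consists of $L\ge1$ communities. By (5) and independence, $\Pr[S=\emptyset]\le\beta^L$, so $L\le\lambda k$. Let $T^\star$ be an optimal set of size $k$. Put $O_1=f(T^\star\setminus Z)$ and $O_2=f(T^\star\cap Z)$, so that $\mathrm{OPT}=O_1+O_2$.

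A random $(k-t)$-subset of $T^\star$ retains each node with probability $1-t/k$. Its part outside $Z$ thus has expected value at least $(1-t/k)O_1$. By Lemma 7, step 4 obtains value at least $(1-t/k)O_1-2\beta$.

For $C\subseteq Z$, let $x_C=|C|/|Z|$. The reserve hits $C$ with probability $1-(1-x_C)^t\ge tx_C/(1+tx_C)$. By (5), its expected value is at least
$$|Z|\,Q_t-\beta,\qquad\text{where } Q_t=\sum_{C\subseteq Z}\frac{tx_C^2}{1+tx_C}.$$
The function $tx^2/(1+tx)$ is convex on $x\ge0$, so Jensen's inequality gives $Q_t\ge t/(L+t)$. The values obtained inside and outside $Z$ add.

For the first bound we may assume $\lambda\le1/4$. Take $t=\lceil\sqrt\lambda\,k\rceil$. Since $\sqrt\lambda\,k\ge\lambda k\ge1$, we have $t\le2\sqrt\lambda\,k\le k$. Also $Q_t\ge1-\sqrt\lambda$ and $|Z|\ge O_2$. The total is at least $(1-2\sqrt\lambda)\mathrm{OPT}-3\beta$.

For the second bound, take $t=0$ or $t=k$ with equal probability. Let $\rho$ be the sum of $x_C$ over the at most $k$ communities of $Z$ that meet $T^\star$. Then $O_2\le\rho|Z|$. Jensen's inequality on these terms, padded with zeros to $k$ terms, gives $Q_k\ge\rho^2/(1+\rho)\ge\rho^2/2$. We also have $Q_k\ge1/(1+\lambda)$. The geometric mean of these bounds is $\rho/\sqrt{2(1+\lambda)}$. Hence
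$$\mathbb Ef(A)\ge\frac{O_1-2\beta}2+\frac12\Big(\frac{O_2}{\sqrt{2(1+\lambda)}}-\beta\Big)\ge\frac{\mathrm{OPT}}{\sqrt{8(1+\lambda)}}-3\beta.\qquad∎$$

If $\Lambda=O(k\log n)$, taking $\beta=n^{-\Theta(1/\epsilon^2)}$ gives ratio $1-\epsilon$. More generally, suppose that $m\ge(n/(\xi\delta))^c$ for a large absolute constant $c$. Then we can take $\beta=m^{-\Omega(1)}$ and obtain ratio $\Omega(\min\{1,\sqrt{k\log m/\Lambda}\})$.

The next theorem matches this bound. As in [BRS17], the hard instance hides a random partition from the samples.

**Theorem 10.** *Let all nodes have the same seed probability, in $(0,1/2]$, and let $m\ge n$. For every algorithm that uses $m$ samples, there is a block model on which*
$$\mathbb Ef(A)\le10\sqrt{k\ln m/\Lambda}\cdot\mathrm{OPT}.$$
*The expectation is over the samples and the algorithm.*

*Proof.* Let $\theta=\Lambda/n\le\ln2$, and set
$$d=\lceil3\ln m/\theta\rceil\le4\ln m/\theta,\qquad x=\sqrt{kd/n}\le2\sqrt{k\ln m/\Lambda}.$$
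We prove the bound $5x\,\mathrm{OPT}$, so we may assume $x<1/5$.

Create $k$ large communities of size $D=\lceil d/x\rceil\le 2d/x$. They use $kD\le2xn<n/2$ nodes. Since $d\le x^2n<n/2$, the remaining nodes can be divided into communities with sizes in $[d,2d)$. Set every $p_C=1$ and assign the node labels uniformly at random. Then $\mathrm{OPT}=kD$.

A seed set misses a given community with probability at most $e^{-\theta d}\le m^{-3}$. So all $m$ cascades have size $n$, except with probability at most $n/m^2\le1/n\le x$.

Let $A_0$ be the output on the same seed sets and random bits when every size is replaced by $n$. This set is independent of the partition. Each of its nodes lies in a large community with probability at most $2x$, so
$$\mathbb Ef(A_0)\le k(2d+2xD)\le4x\,\mathrm{OPT}.$$
Since $\Pr[A\ne A_0]\le x$, we get $\mathbb Ef(A)\le5x\,\mathrm{OPT}$. Some fixed labeling satisfies the same bound. ∎

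Thus polynomially many samples give no constant ratio when seed probabilities are equal, at most $1/2$, and $\mathbb E|S|=\omega(k\log n)$. In this construction every node is uninfluenced with probability at least $e^{-\theta D}\ge m^{-8/x}$. Taking $x$ to be a small constant shows that the polynomial dependence on $1/\gamma$ in Theorem 8 is also necessary.

## 5 Inter-Community Edges and Fixed Networks

In this section the probabilities $q_{ab}$ are arbitrary. Define the symmetric quantities
$$\tau(a,b)=\Pr[b\in\mathrm{cc}(a)],\qquad \kappa(a,b)=\Pr[b\in\mathrm{cc}(a),\ a\notin\mathrm{cc}(S)].$$
We compete with the benchmark
$$W(\tau)=\max_{1\le|T|\le k}\ \sum_{u\in V}\max_{a\in T}\tau(a,u)^2,$$
and define $W(\kappa)$ in the same way. This benchmark is $\Omega(\mathrm{OPT})$ whenever some $k$ seeds have $\Omega(\mathrm{OPT})$ nodes that are each connected to one of them with constant probability.

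We use two inequalities for graphs with independent edges, where $\leftrightarrow$ denotes connection.

- Van den Berg and Kahn [BK01] proved that, conditioned on $a\not\leftrightarrow o$, the events $a\leftrightarrow b$ and $a\leftrightarrow u$ are nonnegatively correlated.
- Gladkov [Gla24, Theorem 1.1] proved that $\Pr[a\leftrightarrow b,\ a\leftrightarrow u]^2\le8\,\tau(a,b)\tau(a,u)\tau(b,u)$. This is immediate when two of the nodes coincide.

Gladkov's inequality was applied to adaptivity gaps in influence maximization in [AH26].

**Lemma 11.** *For all $a,b$,*
$$\kappa(a,b)M(a,a)\le M(a,b)\le\sqrt{8\,\tau(a,b)M(a,a)M(b,b)}.$$

*Proof.* We have $M(a,b)=\sum_u\Pr[b,u\in\mathrm{cc}(a),\ a\notin\mathrm{cc}(S)]$ and $M(a,a)=\sum_u\kappa(a,u)$.

Represent the seeds by edges to a new node $o$. By [BK01], the term for $u$ in the first sum is at least $\kappa(a,b)\kappa(a,u)$. This gives the lower bound.

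For the upper bound, condition on $I=\mathrm{cc}(S)$. The edges inside $V\setminus I$ keep their original distribution. Let $\tau_I$ be the connection probability in $G[V\setminus I]$, taken to be $0$ if either node is in $I$. Then $\tau_I\le\tau$ and $\mathbb E\tau_I=\kappa$. Gladkov's inequality gives
$$M(a,b)\le\sqrt{8\tau(a,b)}\ \sum_u\mathbb E\sqrt{\tau_I(a,u)\tau_I(b,u)}.$$
Apply the Cauchy–Schwarz inequality. ∎

**Theorem 12.** *Let $\mu=\mathbb E|S|/k$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that uses $\mathrm{poly}(n,1/\xi,1/\epsilon,\log(1/\delta))$ samples and time and has the following guarantee on every undirected network. With probability at least $1-\delta$ over the samples, its output $A$ has at most $k$ nodes and satisfies*
$$\mathbb Ef(A)\ge\frac{W(\tau)}{26+4\mu}-\epsilon.$$

*Proof.* Apply Lemma 2 with $\eta=\epsilon/n$ and failure probability $\delta/2$. Define
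$$r(a,u)=\frac{\max\{0,\tilde M(a,u)-\eta\}^2}{(\tilde M(a,a)+\eta)(\tilde M(u,u)+\eta)}.$$
Lemma 11 gives $r(a,u)\le8\tau(a,u)$.

We claim that $r(a,u)\ge\kappa^2-8\eta$, where $\kappa=\kappa(a,u)$. We may assume $\kappa^2>8\eta$. For each $z\in\{a,u\}$ we have $M(z,z)\ge\kappa$, so Lemma 11 gives
$$\frac{\tilde M(a,u)-\eta}{\tilde M(z,z)+\eta}\ge\frac{\kappa M(z,z)-2\eta}{M(z,z)+2\eta}\ge\kappa-\frac{4\eta}\kappa>0.$$
Multiplying the two bounds proves the claim.

The function $T\mapsto\sum_u\max_{a\in T}r(a,u)$, with value $0$ on the empty set, is monotone and submodular. The greedy algorithm maximizes it within a factor $1-1/e$ [NWF78]. Its output $A_1$ satisfies
$$f(A_1)\ge\sum_u\max_{a\in A_1}\tau(a,u)\ge\frac{1-1/e}8\big(W(\kappa)-8n\eta\big)\ge\frac{W(\kappa)}{13}-\epsilon.$$

Following [CSZZ20], we mix this solution with a sampled one. Choose a uniformly random sample, and let $A_2$ be a uniform subset of its seed set $S$ of size $\min\{k,|S|\}$.

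To analyze $A_2$, first let $S\sim\mathcal D$. Fix a component $K$ of an independent live graph, and condition on a given node being the first seed of $K$ in a fixed order. The number $Y$ of other seeds has conditional mean at most $\mu k$. By Jensen's inequality, that node is retained with probability at least $\mathbb E[k/(k+Y)]\ge1/(1+\mu)$. So the subset has expected value at least $\mathbb Ef(S)/(1+\mu)$. By Hoeffding's inequality, with probability $1-\delta/2$ over the samples,
$$\mathbb Ef(A_2)\ge\frac{\mathbb Ef(S)}{1+\mu}-\epsilon.$$

Finally,
$$\tau(a,u)^2-\kappa(a,u)^2\le2\big(\tau(a,u)-\kappa(a,u)\big)\le2\Pr[u\in\mathrm{cc}(S)].$$
Hence $W(\tau)\le W(\kappa)+2\,\mathbb Ef(S)$. Returning $A_1$ or $A_2$ with equal probability proves the theorem. ∎

Now add independent inter-community edges, with arbitrary probabilities, to a block model. Let $f^0$ and $\mathrm{OPT}^0$ refer to the model without them. We measure their strength by
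$$R=\max_a\sum_{b\text{ outside the community of }a}q_{ab}\,f^0(\{b\}),$$
and call them *subcritical* if $R\le1-\Omega(1)$. The following corollary is proved in Appendix C.

**Corollary 13.** *Suppose that every community is tight or loose and that $\mathbb E|S|=O(k)$. For arbitrary inter-community edges, the algorithm of Theorem 12 obtains expected value $\Omega(\mathrm{OPT}^0)$. If these edges are subcritical, its expected value is $\Omega(\mathrm{OPT})$.*

*Both bounds also hold, on average over the network, if the stochastic block model graph is drawn once and shared by all samples. In that case the benchmarks remain the best expected values of sets chosen before the draw.*

Whether cascade sizes from a bounded product distribution give ratio $1-\epsilon$ in the presence of inter-community edges remains open here.

## A Estimates of the Overlaps

*Proof of Lemma 2.* Fix $B$ with $|B|\le2$. By the Chernoff bound, at least $m\xi^2/2$ seed sets contain $B$, except with probability $e^{-m\xi^2/8}$. Condition on which samples these are. Their cascade sizes are independent and lie in $[0,n]$. Since $\mathcal D$ is a product distribution, their mean is $F(B)$.

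By Hoeffding's inequality, their average has error above $\eta/4$ with probability at most $2\exp(-m\xi^2\eta^2/(16n^2))$. Similarly, $|\tilde s_a-s_a|>\eta$ with probability at most $2e^{-2m\eta^2}$. A union bound over all $B$ and $a$, together with (1), completes the proof. ∎

## B Running Time

Conditioning on the component of one node gives Gilbert's recurrence [Gil59]:
$$c_j(p)=1-\sum_{i=1}^{j-1}\binom{j-1}{i-1}c_i(p)(1-p)^{i(j-i)}.$$
The polynomial $c_j$ has integer coefficients and degree at most $\binom j2$. Its values on the grid are therefore rationals of polynomial bit length. The numbers $\pi_j$ for $\tilde s$ are the coefficients of $\prod_{a\in B}(1+(1-\tilde s_a)z)$. So all values of $\Phi_r^B$ and $g$ used by COFS can be computed exactly in polynomial time.

Each $g_{N,p}(i)$ is nondecreasing and concave in $i$, because it describes a symmetric monotone submodular function. Step 4 thus selects the largest increments from several nonincreasing lists. Repeatedly taking the largest available increment solves it exactly.

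## C Missing Analysis from Section 5

*Proof of Corollary 13.* In a loose community, counting paths gives $f^0(\{a\})\le\sum_{i\ge0}(|C|p_C)^i\le1/\epsilon_0$.

In a tight community, any two nodes are connected with probability at least a constant $c_0=c_0(\epsilon_0)>0$. For large $|C|$, this follows by symmetry, since with probability $1-o(1)$ some component contains a constant fraction of $C$ [ER60]. For bounded $|C|$, the direct edge suffices.

Let $T$ be optimal for $f^0$, and evaluate the sum defining $W(\tau)$ at $T$. A tight community that meets $T$ contributes at least $c_0^2|C|$ to this sum and at most $|C|$ to $f^0(T)$. A node of $T$ in a loose community contributes $1$ to the sum and at most $1/\epsilon_0$ to $f^0(T)$. Thus
$$W(\tau)\ge\min\{c_0^2,\epsilon_0\}\,\mathrm{OPT}^0.$$
Theorem 12, with small constants $\epsilon$ and $\delta$, gives the first claim.

Next, consider any $T$ and a node $u\in\mathrm{cc}(T)$ that is not reached by intra-community edges alone. Take a simple live path from $T$ to $u$, and let $ab$ be its last inter-community edge. Three increasing events hold on disjoint sets of edges: $a\in\mathrm{cc}(T)$, the edge $ab$ is live, and $b$ reaches $u$ inside its community. The van den Berg–Kesten inequality [BK85] bounds the probability of such a disjoint occurrence by the product of the three probabilities. Summing over $a$, $b$ and $u$ gives
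$$f(T)\le f^0(T)+Rf(T).$$
Hence $\mathrm{OPT}^0\ge(1-R)\,\mathrm{OPT}$, which proves the second claim.

Finally, suppose that the underlying graph $H$ is drawn once. Theorem 12 applies to each realization, with its own connection probabilities $\tau_H$. The function $W$ is convex and $\mathbb E_H\tau_H=\tau$. Therefore $\mathbb E_HW(\tau_H)\ge W(\tau)$, and both bounds follow as before. ∎
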